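\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\X{\mathbf{X}}
\def\hb{\widehat{\beta}}
\def\by{\bar{y}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\title[Stop-and-Go Lockdowns]{Optimal Stop-and-Go Lockdowns under Proportional Costs and Small Health-Care Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the SIR model of Federico and Ferrari, lockdowns act on the trend of a mean-reverting, diffusive transmission rate. We study the optimal policy when a lockdown has a cost proportional to its intensity, infections have a quadratic cost, and the discount rate does not exceed the recovery and reversion rates. At every positive volatility $\sigma$, partial lockdowns are never used. Suppose also that the health-care capacity is small, and that the epidemic is initially supercritical, with a prevalence comparable to that capacity. If $\sigma=0$, the optimal policy is unique, and it imposes and lifts a full lockdown infinitely many times in a bounded period. A partial lockdown then holds the reproduction number on an explicit function of the susceptible and the infected, until herd immunity is near. If $\sigma>0$ is small, at least a constant times $\log(1/\sigma)$ of the initial lockdowns survive with high probability. The partial lockdown is replaced by switching on the time scale $\sigma^2$, and the reproduction number misses its target by an amount of exact order $\sigma^2$ in $L^4$.
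\end{abstract}

\maketitle

\textbf{MSC2020 subject classification}: 93E20, 49K15, 49N90, 92D30.

\section{Introduction}

Many governments responded to Covid-19 by closing, reopening and closing again. Such a sequence may reflect poor planning, but it might also be chosen by a planner who knows the model and commits no errors. Federico and Ferrari \cite{FF} introduced a framework that is well suited to this question. In their SIR model the transmission rate is a state variable: it adjusts gradually to restrictions, and it receives random shocks. In their simulations, which use quadratic costs, the average optimal policy has three periods: no action, a severe lockdown, and a milder one. The shape of the policy is not addressed by their theorems. In this paper we prove that, with proportional lockdown costs and a small health-care capacity, their model makes repeated lockdowns optimal.

Most rigorous results on the shape of lockdowns concern deterministic models in which the planner sets the transmission rate directly, and they point to a single episode. Kruse and Strack \cite{KS} give conditions for optimal distancing to be single-peaked. Miclo, Spiro and Weibull \cite{MSW} find one lockdown, gradually relaxed, under a hospital constraint. Ketcheson \cite{Ketcheson} and Britton and Leskel\"a \cite{BL} show that one lockdown minimizes the final size under a deadline or a budget. Multiple lockdowns were found numerically by Caulkins et al.\ \cite{Caulkins} in a richer model with lockdown fatigue, and rapid switching was proposed as a design principle in \cite{BP}. For degenerate stochastic models like that of \cite{FF}, later theory has dealt with the regularity of the value function \cite{FFR}.

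The mechanism behind our first result is the phenomenon discovered by Fuller \cite{Fuller}: an optimal control may switch infinitely often before it joins a singular arc of order two. Its local theory is classical \cite{KKM,Kupka,ZB}. Ledzewicz and Sch\"attler \cite{LS} observed, in models of cancer therapy, that a linear lag in the action of the control produces such arcs. The local theory describes what happens \emph{if} an optimal path joins the arc. It does not tell whether a global minimizer of a nonconvex problem does so. The regularization of chattering by a total variation penalty is studied in \cite{CGPT}. The small-noise expansions of Fleming \cite{Fleming} rely on strict convexity in the control, which fails here. We know of no earlier theorem that identifies the scale at which noise resolves a singular arc of order two in a nonlinear problem.

We keep the dynamics and the infection cost $(I/\by)^2$ of the case study in \cite{FF}, where $\by$ is the capacity of the health-care system. We take the cost of a lockdown proportional to its intensity, as is the output loss in \cite{AAL}. The discount rate is assumed not to exceed the rates of recovery and of mean reversion. Let $\by$ be small, and let the epidemic start supercritical with a prevalence of order $\by$. Without noise, we prove that the optimal policy is unique and contains infinitely many full lockdowns, which accumulate geometrically at a finite date. From that date until herd immunity is near, the reproduction number equals an explicit function $\mathcal R^\star(S,I)$ (Theorem \ref{thm:det}).

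Noise changes the second part of this picture. For every $\sigma>0$, every capacity and every initial state, the optimal policy is an all-or-nothing feedback (Theorem \ref{thm:bang}). In the regime above and for small $\sigma$, at least $c\log(1/\sigma)$ of the initial lockdowns survive with high probability. On each compact interval inside the period of partial lockdown, the planner now goes through an expected number of order $\sigma^{-2}$ of spells with length of order $\sigma^2$. The reproduction number follows $\mathcal R^\star$ with an $L^4$ error of order $\sigma^2$, and no policy can achieve a smaller order (Theorem \ref{thm:main}).

The proofs rest on two constructions. The first is a global lower bound for the value function, valid at all volatilities, which overcomes the lack of convexity. It uses a change of variables in the spirit of Goh \cite{Goh}. The second is a Lyapunov function of the state and the shadow prices. Its leading term is the product of prices and states from turnpike theory \cite{CS}, and its deterministic use resembles the energy method for compactly supported solutions \cite{Bernis}. We add a convex correction that absorbs the martingale parts of the prices. The same function then gives both the finite-time arrival at the target and the scale $\sigma^2$.

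Section \ref{sec:setting} formulates the problem. Section \ref{sec:det} treats the case without noise, and Section \ref{sec:noise} the stochastic case. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains three technical lemmas.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled SIR Model with Inertia}

Fix $\alpha,\vartheta>0$, $0<\hb<\gamma$ and $\sigma\ge0$. The fractions of susceptible and infected and the transmission rate form the state $\X=(S,I,\beta)$, which obeys
\begin{equation}\label{state}
\d S_t=-\beta_tS_tI_t\,\d t,\qquad \d I_t=(\beta_tS_t-\alpha)I_t\,\d t,\qquad \d\beta_t=b(\beta_t,\xi_t)\,\d t+\sigma\varsigma(\beta_t)\,\d W_t,
\end{equation}
where
$$b(z,\xi):=\vartheta\big(\hb(1-\xi)-z\big),\qquad \varsigma(z):=z(\gamma-z).$$
A \emph{policy} consists of a filtered probability space, a Brownian motion $W$, and a progressively measurable lockdown intensity $\xi$ with values in $[0,1]$. When $\sigma=0$ randomization does not lower the cost, and we use deterministic policies. The reproduction number is $\mathcal R_t:=\beta_t/\alpha$.

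Under every policy the state remains in
$$\mathcal O:=\{(x,y,z):\ x,y>0,\ x+y<1,\ 0<z<\gamma\};$$
see \cite[Proposition A.3]{FF}. We also use the coordinates $N:=S+I$ and $\ell:=\log(I/S)$, in which
\begin{equation}\label{Nl}
\dot N=-\alpha I,\qquad \dot\ell=\beta N-\alpha,\qquad I=\frac{Ne^\ell}{1+e^\ell}.
\end{equation}
In particular, $\alpha\int_0^\infty I_t\,\d t\le1$ and $S_t\ge S_0e^{-\gamma/\alpha}$.

\subsection{The Planner's Problem}

Given $\lambda,\by>0$, set $h(y):=(y/\by)^2$. The planner minimizes
\begin{equation}\label{cost}
J_\sigma(\xi):=\E\int_0^\infty e^{-\lambda t}\big(h(I_t)+\xi_t\big)\,\d t .
\end{equation}
We denote the value function on $\mathcal O$ by $V_\sigma$. As in \cite{FF}, $\lambda$ includes the arrival rate of a vaccine. A different unit price for $\xi$ can be absorbed in $\by$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] $\lambda\le\min\{\alpha,\vartheta\}$.
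\item[(ii)] $\X_0=(x_0,\,y_0\by,\,z_0)$, where $x_0\in(0,1)$, $y_0>0$ and $z_0\in(0,\gamma)$ do not depend on $\by$, and $x_0\min\{z_0,\hb\}>\alpha$.
\end{itemize}
\end{assumption}

The calibration in \cite{FF} has $\lambda=1/365$, $\alpha=1/18$ and $\vartheta=1/10$, so it satisfies (i). Herd immunity corresponds to $S=\alpha/\hb$. We fix $\delta\in(0,x_0-\alpha/\hb)$ once and for all.

Set $K:=1/(\vartheta\hb)$, $\kappa:=(\lambda+\vartheta)K$, and
$$A(x,y):=\kappa\big(\lambda x+(\alpha-\lambda)y\big)+2x^2h(y)>0.$$
The \emph{target reproduction number} is
\begin{equation}\label{target}
\mathcal R^\star(x,y):=\frac{\lambda\kappa(\alpha-\lambda)+2(\alpha+\lambda)\,x\,h(y)}{\alpha A(x,y)} .
\end{equation}
With the vector field $\mathcal D:=xyz(\partial_y-\partial_x)-\alpha y\partial_y$, define on $\mathcal O$
$$\eta_3:=A\,(z-\alpha\mathcal R^\star),\qquad \xi^\circ:=1-\frac z{\hb}+\frac{K\,\mathcal D\eta_3}{A}.$$
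Under any policy,
\begin{equation}\label{eta3}
\d\eta_3(\X_t)=u_t\,\d t+\sigma A\varsigma\,\d W_t,\qquad u_t:=K^{-1}A\,\big(\xi^\circ(\X_t)-\xi_t\big).
\end{equation}

\section{The Solution in the Absence of Noise}\label{sec:det}

In this section $\sigma=0$ and Assumption \ref{ass} holds. An optimal policy exists by weak-$*$ compactness, and $\xi$ denotes any such policy. Unless stated otherwise, the positive constants $c,C$ depend neither on $\by$ nor on $\xi$. Let
$$T_\delta:=\inf\{t:\ S_t\le\alpha/\hb+\delta\},\qquad \delta':=\min\{\delta/2,\ \lambda/(16\hb)\}.$$

Let $(p_x,p_y,p_z)(t)$ be the gradient, with respect to $\X_t$, of the cost remaining at time $t$ when $\xi$ is held fixed. It exists by Lemma \ref{lem:sens}. With $\phi:=SI(p_y-p_x)$, it satisfies
\begin{equation}\label{adj}
\dot p_x=\lambda p_x-\frac{\beta\phi}{S},\qquad \dot p_y=(\lambda+\alpha)p_y-h'(I)-\frac{\beta\phi}{I},\qquad \dot p_z=(\lambda+\vartheta)p_z-\phi .
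\end{equation}
The prices of $N$ and $\ell$ are $P:=(Sp_x+Ip_y)/N$ and $Q:=\phi/N$. With $H:=2h(I)-\alpha IP$,
\begin{equation}\label{PQ}
\dot P=\lambda P-\frac HN-\beta Q,\qquad \dot Q=\lambda Q-\frac{HS}N .
\end{equation}
Lemma \ref{lem:sens} and the linearity of $b$ give
\begin{equation}\label{pbound}
|P_t|+|Q_t|\le C\int_t^\infty e^{-\lambda(s-t)/2}h(I_s)\,\d s,\qquad p_z(t)=\int_t^\infty e^{-(\lambda+\vartheta)(s-t)}\phi_s\,\d s .
\end{equation}
We introduce
\begin{equation}\label{etas}
\eta_0:=p_z-K,\qquad \eta_1:=\kappa-SI(p_y-p_x),\qquad \eta_2:=2Sh(I)-\alpha SIp_x-\lambda\kappa,
\end{equation}
and we write $\eta:=(\eta_0,\eta_1,\eta_2,\eta_3(\X))$. Differentiating with the help of \eqref{state} and \eqref{adj}, we find
\begin{equation}\label{chain}
\begin{aligned}
\dot\eta_0&=\eta_1+(\lambda+\vartheta)\eta_0,\\
\dot\eta_1&=\eta_2+\lambda\eta_1,\\
\dot\eta_2&=\eta_3+\big(\lambda-\alpha+\beta(S-I)\big)\eta_2-\alpha\beta I\eta_1 .
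\end{aligned}
\end{equation}
The last line is the origin of \eqref{target}. The derivative of $J_0$ in the direction $\xi'-\xi$ is $-K^{-1}\int_0^\infty e^{-\lambda t}\eta_0(\xi'-\xi)\,\d t$. Hence, almost everywhere,
\begin{equation}\label{sign}
\xi=1\ \text{ on }\{\eta_0>0\},\qquad \xi=0\ \text{ on }\{\eta_0<0\}.
\end{equation}

We first show that the planner never lets the prevalence grow far beyond the capacity.

\begin{proposition}\label{prop:bound}
There is $M$ such that, for all small $\by$, one has $I_t\le M\by$ for every $t\geq0$. Consequently $P,Q,\phi,p_x$ and $p_z$ are bounded independently of $\by$.
\end{proposition}

\begin{proof}
Consider an optimal path from any state with $I_0\le m\by$. Let
$$\underline I_t:=I_0\exp\big(S_0\beta_0(1-e^{-\vartheta t})/\vartheta-\alpha t\big).$$
A permanent full lockdown keeps the prevalence below $\underline I$. The optimal cost is therefore at most $1/\lambda+\int_0^\infty e^{-\lambda t}h(\underline I_t)\,\d t$.

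Along the optimal path, $\beta_t\ge\beta_0e^{-\vartheta t}$ and $S_t\ge S_0-C_{m,T}\by$ on $[0,T]$. Thus $h(I_t)\ge h(\underline I_t)-C_{m,T}\by$ on that interval. Also, $I_t\ge I_Te^{-\alpha(t-T)}$ for $t\ge T$. Comparing the costs yields
$$h(I_T)\le(\lambda+2\alpha)e^{\lambda T}\big(1/\lambda+C_{m,T}\by\big)+m^2e^{2\gamma/\vartheta-2\alpha T}.$$
Choose first $T$ large, then $m\ge y_0$ large, and finally $\by$ small, so that the right-hand side is at most $m^2$. Tails of optimal paths are optimal, so $I_{nT}\le m\by$ for all $n$, and we take $M=me^{\gamma T}$. The last claim follows from \eqref{pbound} and $p_x=P-Q/S$.
\end{proof}

Write $v:=2Sh(I)$ and $g:=\beta S-\alpha$. By Proposition \ref{prop:bound}, $c\le A\le C$ and
\begin{equation}\label{approx}
\begin{gathered}
\eta_2=v-\lambda\kappa+O(\by),\qquad \eta_3=(\lambda\kappa+v)g-\lambda(v-\lambda\kappa)+O(\by),\\
\xi^\circ=1-\frac{\alpha}{\hb S}+O(\by+|g|).
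\end{gathered}
\end{equation}
The next result is a turnpike property.

\begin{proposition}\label{prop:turnpike}
For every $\eps>0$ there is $T$ such that, for all small $\by$:
\begin{itemize}
\item[(i)] $|\eta|\le\eps$ on $[T,T_{\delta'}]$;
\item[(ii)] if $\eta(t_0)=0$ for some $t_0\le T$, then $|\eta|\le\eps$ on $[t_0,T]$.
\end{itemize}
Moreover, for small $\by$, both $T_\delta$ and $T_{\delta'}-T_\delta$ lie between $c/\by$ and $C/\by$, and
\begin{equation}\label{relative}
|P_t|+|Q_t|\le Ch(I_t),\qquad 0\le H_t\le3h(I_t),\qquad \phi_t\ge0\qquad(t\ge0).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We study the limiting system, in which $S$ is a constant $s\in[\alpha/\hb+\delta',1]$:
$$\dot v=2gv,\qquad \dot g=a-\vartheta g,\qquad \dot\phi=\lambda\phi-v,\qquad \dot\eta_0=(\lambda+\vartheta)\eta_0+\eta_1 .$$
Here $\eta_1=\kappa-\phi$, $a:=\vartheta(s\hb(1-\xi)-\alpha)$, and $\xi$ obeys \eqref{sign}. Let $\mathcal K$ be the set of solutions on $[0,\infty)$ that satisfy the bounds of Proposition \ref{prop:bound} and $v_0\ge\underline v:=\min\{2x_0y_0^2,\lambda\kappa/2\}$. It is compact for locally uniform convergence, because \eqref{sign} is preserved under uniform limits of $\eta_0$ and weak-$*$ limits of $\xi$.

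On $\mathcal K$ we have $\phi_t=\int_t^\infty e^{-\lambda(t'-t)}v_{t'}\,\d t'>0$. Put
$$m:=-a\eta_0=\vartheta\alpha\,\eta_0^++\vartheta(s\hb-\alpha)\,\eta_0^-\ge c|\eta_0|.$$
Then $\dot m=(\lambda+\vartheta)m-a\eta_1$ almost everywhere, and
\begin{align*}
\frac{\d}{\d t}\big(2\eta_1g+2m-v+\lambda\kappa\log v\big)&=2(\lambda+\vartheta)m-2(\vartheta-\lambda)\eta_1g,\\
\frac{\d}{\d t}\Big(\kappa\log v-\phi-\phi\log\frac v{\lambda\phi}\Big)&=2\eta_1g+(v-\lambda\phi)\log\frac v{\lambda\phi}.
\end{align*}
Let $\Upsilon$ be the first differentiated expression plus $\vartheta-\lambda$ times the second. Since $\vartheta\ge\lambda$, we get $\dot\Upsilon\ge c|\eta_0|$.

We have $\Upsilon=O(1)+(\vartheta\kappa-(\vartheta-\lambda)\phi)\log v$. Since $v$ and $g$ are bounded, $\phi_t$ is uniformly small when $v_t$ is small. So $\Upsilon$ is bounded above, and $\int_0^\infty|\eta_0|\,\d t<\infty$. All the variables are uniformly Lipschitz, and a convergent function with a Lipschitz derivative has a derivative tending to zero. It follows, in this order, that $\eta_0$, $\eta_1$, $v-\lambda\kappa$ and $g$ tend to zero.

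Thus $\Upsilon$ increases to its value at this rest point, uniformly on $\mathcal K$ by Dini's theorem. Hence $\int_T^\infty|\eta_0|\,\d t\to0$ uniformly, and the four limits above are uniform too. A solution that starts at the rest point has constant $\Upsilon$, so it stays there.

\emph{Step 2.} Let $\by\to0$, and shift optimal paths by times $t_0\le T_{\delta'}$ at which $v\ge\underline v$. Since $\dot S=O(\by)$ and \eqref{approx} holds, every sequence of such paths has a subsequence converging to an element of $\mathcal K$. By Step 1, there is $T$ such that, for small $\by$, we have $|\eta|\le\eps$ and $v\ge\underline v$ on $[t_0+T,t_0+2T]$. Taking $t_0=0,T,2T,\dots$ proves (i). In (ii) the limit starts at the rest point, which proves that claim.

\emph{Step 3.} We have also shown that $I\ge c\by$ on $[0,T_{\delta'}]$. Together with $\dot N=-\alpha I$ and $|\dot S|\le C\by$, this gives the bounds on the times. It also gives the first inequality of \eqref{relative} on $[0,T_{\delta'}]$.

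For $t\ge T_{\delta'}$ we use $\beta_t\le\hb+\gamma e^{-\vartheta t}$ to get $g_t\le\hb\delta'+\gamma e^{-\vartheta t}\le\lambda/8$. So $h(I)$ grows at rate at most $\lambda/4$, and the inequality follows from \eqref{pbound}. Finally, $H=(2+O(\by))h(I)$, and then $Q\ge0$ by \eqref{PQ} and the boundedness of $Q$.
\end{proof}

We now compare the optimal path with all other paths, including noisy ones. For $\mu>0$ and a state $\tilde\X$ with coordinates $(\tilde N,\tilde\ell,\tilde\beta)$, let
$$\Lambda(t,\tilde\X):=V_0(\X_t)+\phi_t\frac{\tilde\ell-\ell_t}{\tilde N}+P_t(\tilde N-N_t)-\mu(\tilde N-N_t)^2+p_z(t)(\tilde\beta-\beta_t).$$
At $\tilde\X=\X_t$ its gradient in these coordinates is $(P,Q,p_z)(t)$.

\begin{proposition}\label{prop:cal}
There is $\mu$ such that the following holds for all small $\by$. Let $(\tilde\X,\tilde\xi)$ solve \eqref{state} on $[t_0,\infty)$ with any volatility $\sigma\ge0$, and let $\tilde S_{t_0}\ge\frac12x_0e^{-\gamma/\alpha}$. Then
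\begin{equation}\label{cal}
\d\Lambda(t,\tilde\X_t)=\big(\lambda\Lambda-h(\tilde I_t)-\tilde\xi_t+\mathcal E_t\big)\d t+\sigma p_z(t)\varsigma(\tilde\beta_t)\,\d W_t,
\end{equation}
where
\begin{equation}\label{excess}
\mathcal E\ge\tfrac12h(\tilde I-I)+K^{-1}|\eta_0|\,|\tilde\xi-\xi| .
\end{equation}
In particular, $V_\sigma\ge\Lambda(t_0,\cdot)$ at all such initial states.
\end{proposition}

\begin{proof}
Write $j:=\tilde I-I$, $n:=\tilde N-N$ and $\Delta:=\tilde\ell-\ell$. Then
$$\dot n=-\alpha j,\qquad \dot\Delta=\tilde N(\tilde\beta-\beta)+\beta n,\qquad \dot\phi-\lambda\phi=-HS-\alpha\phi I/N .$$
Since $\Lambda$ is affine in $\tilde\beta$, there is no It\^o correction. The terms in $\tilde\beta-\beta$ cancel, because of the denominator $\tilde N$ in $\Lambda$. Using \eqref{PQ} and \eqref{sign}, we obtain \eqref{cal} with
\begin{align*}
\mathcal E={}&K^{-1}|\eta_0||\tilde\xi-\xi|+\frac{j^2}{\by^2}+H\Big(\frac jI-\frac nN-\frac{S\Delta}{\tilde N}\Big)+\frac{\alpha\phi}{\tilde N}\Big(\frac{\tilde I}{\tilde N}-\frac IN\Big)\Delta\\
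&-\frac{\beta\phi n^2}{N\tilde N}+\lambda\mu n^2+2\alpha\mu nj .
\end{align*}
The fourth term is nonnegative, since $\phi\ge0$ and $I/N$ is an increasing function of $\ell$. The inequality $\log w\le w-1$ gives $\Delta\le j/I+(j-n)/\tilde S$, and hence
$$\frac jI-\frac nN-\frac{S\Delta}{\tilde N}\ \ge\ \frac{jn}{I\tilde N}-\frac{n^2}{N\tilde N}-\frac{(j-n)^2}{\tilde N\tilde S}.$$
The variables $N,\tilde N,\tilde S$ are bounded below. By \eqref{relative}, $0\le H\le C$ and $H/I\le C/\by$. Therefore
$$\mathcal E-K^{-1}|\eta_0||\tilde\xi-\xi|\ge(1-C\by^2)\frac{j^2}{\by^2}-(C+2\alpha\mu\by)\,|n|\frac{|j|}{\by}+(\lambda\mu-C)n^2 .$$
Taking $\mu$ large and then $\by$ small gives \eqref{excess}. Along any path $\Lambda$ grows at most linearly in time. The last claim follows by discounting and integrating \eqref{cal}.
\end{proof}

We can now describe the optimal policy.

\begin{theorem}\label{thm:det}
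Let Assumption \ref{ass} hold, let $\sigma=0$, and let $\by$ be sufficiently small. Up to null sets, there is a unique optimal policy $\xi^0$. There is a time $\tau\in(0,T_\delta)$, bounded independently of $\by$, with the following properties.
\begin{itemize}
\item[(i)] On $[0,\tau)$ the policy takes only the values $0$ and $1$. It switches at infinitely many times $t_1<t_2<\dots$, which increase to $\tau$. For some $0<q_1\le q_2<1$ and all large $n$, one has $q_1^n\le\tau-t_n\le q_2^n$.
\item[(ii)] On $[\tau,T_\delta]$, an interval with length of order $1/\by$,
$$\mathcal R_t=\mathcal R^\star(S_t,I_t)\qquad\text{and}\qquad \xi^0_t=\xi^\circ(\X_t)\in(0,1).$$
\item[(iii)] $\xi^0_t=0$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\tilde\xi$ is another optimal policy, Proposition \ref{prop:cal} gives $\tilde I=I$. Then $N$, $\ell$, $\beta$ and $\xi$ coincide in turn. Claim (iii) follows from $I_t\to0$, \eqref{relative}, \eqref{pbound} and \eqref{sign}.

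\emph{Proof of (ii).} Let $r:=\max_{0\le j\le3}|\eta_j|^{1/(4-j)}$. By \eqref{approx}, $c\le\xi^\circ\le1-c$ whenever $t\le T_{\delta'}$ and $r$ and $\by$ are small. At such times \eqref{eta3} and \eqref{sign} give $u\eta_0\le-c|\eta_0|$. In view of \eqref{chain}, Lemma \ref{lem:lyap} applies to $\zeta=\eta$. It provides $r_*>0$ and a function $\Phi=\Phi(\eta)$ such that
\begin{equation}\label{detlyap}
|\Phi|\le Cr^5\quad\text{and}\quad\dot\Phi\ge cr^4\qquad\text{when } r\le r_*,\ t\le T_{\delta'} .
\end{equation}
In that region $\operatorname{sgn}(\Phi)|\Phi|^{1/5}$ increases at a rate at least $c_1>0$ wherever it is nonzero. Decrease $r_*$ so that $|\Phi|^{1/5}<c_1$ when $r\le r_*$.

By Proposition \ref{prop:turnpike}-(i), $r\le r_*$ on $[T,T_{\delta'}]$ for some $T$ independent of $\by$. Let $t\in[T+1,T_{\delta'}-1]$. If $\Phi(t)>0$, then $\Phi(t+1)>c_1^5$. If $\Phi(t)<0$, then $\Phi(t-1)<-c_1^5$. Both are impossible, so $\Phi$ vanishes on this interval. By \eqref{detlyap}, so does $r$.

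Let $\tau\le T+1$ be the first zero of $r$. It is positive by \eqref{approx}, since $g_0>0$. By Proposition \ref{prop:turnpike}, $r\le r_*$ on $[\tau,T+1]$, and $\Phi$ vanishes at both ends of this interval. Hence $r=0$ on $[\tau,T_{\delta'}-1]$, which contains $[\tau,T_\delta]$. There $\eta_3=0$ and $u=0$, which is (ii).

\emph{Proof of (i) -- Step 1.} From here on, constants may depend on $\by$. For $t<\tau$ close to $\tau$, \eqref{detlyap} gives $\Phi(t)<0$, so $|\Phi(t)|^{1/5}\ge c_1(\tau-t)$. Integrating \eqref{eta3} and \eqref{chain} backward from $\tau$ gives $|\eta_j(t)|\le C(\tau-t)^{4-j}$. Thus
\begin{equation}\label{linear}
c(\tau-t)\le r(t)\le C(\tau-t).
\end{equation}
Along any sequence $\rho\downarrow0$, a subsequence of the functions $s\mapsto\rho^{j-4}\eta_j(\tau-\rho s)$ converges locally uniformly, for $j=0,\dots,3$. By \eqref{chain}, the limits are $(-1)^jf^{(j)}$ for some $f\in C^{3,1}$. By \eqref{linear}, $f,f',f'',f'''$ vanish together at $s=0$ and nowhere else.

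Almost everywhere we have $f''''\le0$ on $\{f>0\}$ and $f''''\ge0$ on $\{f<0\}$, by the sign of $u$. Also $f''''=0$ almost everywhere on $\{f=0\}$. If $f\ge0$ on $[0,1]$, Taylor's formula at $0$ gives $f\le0$. Then $f\equiv0$ on $[0,1]$, which is impossible. In the same way, $f\le0$ on $[0,1]$ is impossible.

\emph{Step 2.} By compactness, there is $c>0$ such that, for every small $\rho$, both $\eta_0$ and $-\eta_0$ exceed $2c\rho^4$ somewhere in $[\tau-\rho,\tau]$. On this interval $|\dot\eta_0|\le C\rho^3$ and $|\eta_0(t)|\le C(\tau-t)^4$. So each of $\pm\eta_0$ exceeds $c\rho^4$ on a subinterval of $[\tau-\rho,\tau-q\rho)$ with length $c'\rho$, where $q\in(0,1)$ and $c'>0$ are fixed. Taking $\rho=\rho_0q^n$, we obtain disjoint intervals $J_1<J_2<\dots$ such that
\begin{equation}\label{Jn}
|J_n|\ge cq^n,\qquad (-1)^n\eta_0\ge cq^{4n}\ \text{ on }J_n .
\end{equation}

\emph{Step 3.} Apply Rolle's theorem to \eqref{chain}, with integrating factors in the first two lines. An interval containing four zeros of $\eta_0$ contains three zeros of $\eta_1$, two of $\eta_2$, and one of $\dot\eta_2$. Hence zeros of $\eta_0$ can accumulate only where $r=0$, and they are isolated in $[0,\tau)$.

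For the same reason, their number in $[\tau-2\rho,\tau-\rho]$ stays bounded as $\rho\downarrow0$. Otherwise some limit $f$ would vanish with its first three derivatives at a point of $[1,2]$. Together with \eqref{sign} and Step 2, this proves (i).
\end{proof}

\begin{remark}\label{rem:convex}
Repeated lockdowns do not require an exactly proportional cost. Suppose that $J_0(\tilde\xi)\le V_0(\X_0)+\eps$, with $\eps$ small. By \eqref{excess} and \eqref{Jn}, the average of $|\tilde\xi-\xi^0|$ on $J_n$ is at most $C\eps q^{-5n}$. So $\tilde\xi$ oscillates at least $c\log(1/\eps)$ times between values below $1/4$ and above $3/4$. This applies to the optimal policies for the strictly convex lockdown cost $\xi+\lambda\eps\xi^2$.
\end{remark}

\section{The Role of Noise}\label{sec:noise}

\subsection{All-or-Nothing Lockdowns}

Let $\sigma>0$ and $V:=V_\sigma$. By Lemma \ref{lem:reg}, $V\in C^1(\mathcal O)$, and It\^o's formula applies to $V$ and to its first derivatives. We now regard $\eta_0,\eta_1,\eta_2$ as functions on $\mathcal O$, defined by \eqref{etas} with $(p_x,p_y,p_z)=DV$. Let
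$$\widehat\xi:=\mathbf 1_{\{\eta_0>0\}},\qquad \mathcal G:=\mathcal D+b(z,\widehat\xi)\,\partial_z+\tfrac12\sigma^2\varsigma^2\partial_{zz}.$$
The Hamilton--Jacobi--Bellman equation reads
\begin{equation}\label{HJB}
\mathcal GV=\lambda V-h(y)-\widehat\xi\qquad\text{a.e. in }\mathcal O .
\end{equation}
Its only nonlinear term is $K^{-1}(V_z-K)^+$, and $V_z\in H^1_{\rm loc}$. We may therefore differentiate it with $\widehat\xi$ held fixed. The result is \eqref{adj} with $\mathcal G$ in place of $\d/\d t$, and with the extra term $-\sigma^2\varsigma\varsigma'V_{zz}$ in the last equation. The coefficients in \eqref{etas} do not depend on $z$, so
\begin{equation}\label{schain}
\begin{aligned}
\mathcal G\eta_0&=\eta_1+(\lambda+\vartheta)\eta_0-\sigma^2\varsigma\varsigma'\partial_z\eta_0,\\
\mathcal G\eta_1&=\eta_2+\lambda\eta_1,\\
\mathcal G\eta_2&=\eta_3+\big(\lambda-\alpha+z(x-y)\big)\eta_2-\alpha yz\eta_1 .
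\end{aligned}
\end{equation}

\begin{theorem}\label{thm:bang}
Let Assumption \ref{ass}-(i) hold, and let $\sigma>0$, $\by>0$ and $\X_0\in\mathcal O$ be arbitrary. A policy is optimal if and only if $\xi_t=\widehat\xi(\X_t)\in\{0,1\}$ for $\P\otimes\d t$-almost every $(\omega,t)$. Such a policy exists, and the optimal state process is unique in law.
\end{theorem}

\begin{proof}
Lemma \ref{lem:reg}-(ii) and \eqref{schain} show successively that $\eta_1$, $\eta_2$ and $\eta_3$ vanish almost everywhere on $\{\eta_0=0\}$. But $\{\eta_3=0\}$ is the graph $z=\alpha\mathcal R^\star(x,y)$. So $\{\eta_0=0\}$ is a null set, and by Lemma \ref{lem:reg}-(iii) no controlled process spends positive time in it.

Since $V$ is bounded, It\^o's formula, localization and \eqref{HJB} give
$$J_\sigma(\xi)-V(\X_0)=K^{-1}\,\E\int_0^\infty e^{-\lambda t}\,|\eta_0(\X_t)|\,\big|\xi_t-\widehat\xi(\X_t)\big|\,\d t$$
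for every policy. This proves the equivalence. Girsanov's theorem gives weak existence and uniqueness for the closed-loop equation up to the exit time of any compact subset of $\mathcal O$. The solution is global, because no controlled process leaves $\mathcal O$.
\end{proof}

\subsection{The Time Scale of Stop-and-Go}

From now on Assumption \ref{ass} holds, and $\by$ is fixed and small enough for the results of Section \ref{sec:det}. We mark the objects of that section with a superscript $0$, except for $\tau$, $T_\delta$, $J_n$ and $\Lambda$. The pair $(\X,\xi)$ is optimal for the volatility $\sigma>0$. Constants may depend on $\by$, but not on $\sigma$.

The martingale part of $\eta_2(\X)$ involves $V_{xz}$, for which we have no good bound. We replace $\eta_2$ by a function of the value itself:
$$\widetilde\eta_2:=x\big(h(y)-1+\lambda(V-Kz)\big)+(\alpha-\lambda)\kappa .$$
Solving \eqref{HJB} for $\alpha xyV_x$ gives
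\begin{equation}\label{swap}
\eta_2=\widetilde\eta_2+(xz-\alpha)\eta_1-x\,b(z,\widehat\xi)\,\eta_0-\tfrac12\sigma^2x\varsigma^2\partial_z\eta_0 .
\end{equation}
Since $\mathcal G(V-Kz)=\lambda(V-Kz)-h(y)-1+\kappa z$, we also have
\begin{equation}\label{forward}
\mathcal G\widetilde\eta_2=\eta_3+(\lambda-yz)\widetilde\eta_2,\qquad \partial_z\widetilde\eta_2=\lambda x\eta_0 .
\end{equation}
The second identity says that the martingale part of $\widetilde\eta_2(\X)$ is controlled by $\sigma\eta_0$. Define
$$\zeta_t:=(\eta_0,\eta_1,\widetilde\eta_2,\eta_3)(\X_t),\qquad \varrho:=\inf\{t:\ |\X_t-\X^0_t|\ge\sigma^{1/13}\}.$$
We begin with a rough estimate.

\begin{proposition}\label{prop:close}
For small $\sigma$, one has $\P(\varrho\le T_\delta)\le Ce^{-c/\sigma}$. Moreover,
$$|\eta_0(\X_t)-\eta_0^0(t)|\le C\sigma^{1/13}\ \text{ on }[0,\varrho\wedge T_\delta],\qquad |\zeta_t|\le C\sigma^{1/13}\ \text{ on }[\tau,\varrho\wedge T_\delta].$$
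\end{proposition}

\begin{proof}
\emph{Step 1.} Let $w_t:=V-\Lambda(t,\cdot)$. By Proposition \ref{prop:cal} and Lemma \ref{lem:sens}, $w_t(\X_t)\ge0$ and $w_t(\X_t^0)\le C\sigma$. From \eqref{cal}, \eqref{excess} and \eqref{HJB} we get
$$\frac12\int_0^{T_\delta}e^{-\lambda t}h(I_t-I^0_t)\,\d t\le C\sigma+\sigma\int_0^{T_\delta}e^{-\lambda t}\varsigma(\beta_t)\big(V_z(\X_t)-p^0_z(t)\big)\d W_t .$$
The last integrand is bounded. Outside an event of probability $Ce^{-c/\sigma}$, this stochastic integral and $\sup_{t\le T_\delta}|\int_0^t\varsigma\,\d W|$ are at most $\sigma^{-1/2}$.

In that case $\int_0^{T_\delta}|I-I^0|^2\,\d t\le C\sigma^{1/2}$. As $I-I^0$ is Lipschitz, it is $O(\sigma^{1/6})$ uniformly on $[0,T_\delta]$. The same then holds for $N-N^0$ and $\ell-\ell^0$. The derivative of the latter is $\beta N-\beta^0N^0$, which is within $C\sigma^{1/2}$ of a $C$-Lipschitz function. Averaging it over intervals of length $\sigma^{1/12}$ shows that it is $O(\sigma^{1/12})$. Hence $|\X-\X^0|\le C\sigma^{1/12}$, and $\varrho>T_\delta$.

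\emph{Step 2.} Let $t\le T_\delta$. On a ball of fixed radius around $\X_t^0$, the function $w_t$ is nonnegative, bounded and semiconcave, uniformly in $t$ and in small $\sigma$. Such a function satisfies $|Dw_t|\le C\sqrt{w_t}$ on the ball of half the radius. Using this at the center, together with semiconcavity, gives $w_t(\mathbf q)\le C(\sigma+|\mathbf q-\X_t^0|^2)$. Using it again gives
$$|Dw_t(\mathbf q)|\le C\big(\sqrt\sigma+|\mathbf q-\X_t^0|\big).$$
Thus $|DV(\X_t)-p^0(t)|\le C\sigma^{1/13}$ up to $\varrho\wedge T_\delta$. Since $\eta^0=0$ on $[\tau,T_\delta]$, only the bound on $\widetilde\eta_2$ remains.

For $t\in(\tau,T_\delta)$, the function $t'\mapsto\Lambda(t',\X^0_t)$ is differentiable and maximal at $t'=t$. Its derivative there is $\lambda V_0(\X_t^0)-h(I_t^0)-\xi_t^0-p^0(t)\cdot\dot\X_t^0$, which must vanish. This is \eqref{HJB} for $\sigma=0$, along $\X^0$. The computation leading to \eqref{swap} then shows that $\widetilde\eta_2$, built from $V_0$, vanishes at $\X_t^0$. We conclude by Lemma \ref{lem:sens}-(ii).
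\end{proof}

Call a \emph{spell} a maximal interval on which $\xi$ is almost everywhere constant. By Theorem \ref{thm:bang}, it is either a full lockdown or a full reopening. Our main stochastic result is the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\by$ be sufficiently small, and fix $\tau<T_1<T_2<T_\delta$. There are $c,C>0$ such that, for all sufficiently small $\sigma>0$, the optimal policy has the following properties.
\begin{itemize}
\item[(i)] With probability at least $1-Ce^{-c/\sigma}$, it coincides with $\xi^0$ on $J_n$ for every $n\le c\log(1/\sigma)$. On these intervals it is alternately $0$ and $1$.
\item[(ii)] One has
$$c\,\sigma^8\le\E\int_{T_1}^{T_2}\big|\mathcal R_t-\mathcal R^\star(S_t,I_t)\big|^4\,\d t\le C\sigma^8 .$$
The lower bound holds for every policy.
\item[(iii)] Let $\pi_\sigma(L):=\int_{T_1}^{T_2}\P\big(\xi\text{ is a.e.\ constant on }[t,t+L\sigma^2]\big)\,\d t$. Then
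$$\pi_\sigma(c)\ge c,\qquad \pi_\sigma(L)\le C/L^2\quad\text{for }1\le L\le c/\sigma^2 .$$
The expected number of spells that meet $[T_1,T_2]$ and have length in $[c\sigma^2,C\sigma^2]$ lies between two positive constant multiples of $\sigma^{-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} On $\{\varrho>T_\delta\}$, Proposition \ref{prop:close} and \eqref{Jn} show that $\eta_0(\X)$ has the sign of $\eta_0^0$ on $J_n$ as long as $cq^{4n}>C\sigma^{1/13}$. The claim follows from Theorem \ref{thm:bang}.

\emph{Proof of (ii) -- Step 1.} On $[\tau,\varrho\wedge T_\delta]$ we have $c\le\xi^\circ(\X)\le1-c$, so $u\eta_0\le-c|\eta_0|$. The diffusion coefficient of $\eta_0(\X)$ is $Z_0=\sigma\varsigma\partial_z\eta_0$. By \eqref{eta3}, \eqref{schain}, \eqref{swap} and \eqref{forward}, $\zeta$ satisfies the hypotheses of Lemma \ref{lem:lyap} on this interval. In the notation of that lemma, Proposition \ref{prop:close} gives $r\le C\sigma^{1/52}$. For $t\in[\tau,T_\delta]$ set
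$$F(t):=\E\big[\mathbf 1_{\{\varrho>\tau\}}\Phi(\zeta_{t\wedge\varrho})\big],\qquad G(t):=\E\big[\mathbf 1_{\{\varrho>t\}}U_t\big].$$
The stopped stochastic integrals are martingales by Lemma \ref{lem:reg}-(iii). Hence $F$ is absolutely continuous, and
$$F'\ge cG-C\sigma^8,\qquad |F|\le C\sigma^{1/52}G+Ce^{-c/\sigma}.$$
For small $\sigma$ it follows that $F'\ge c\sigma^{-1/52}|F|$ wherever $|F|\ge\sigma^8$.

If $F(T_2)>\sigma^8$, then $F(T_\delta)\ge\sigma^8\exp(c\sigma^{-1/52})$, although $F$ is bounded. So $F(T_2)\le\sigma^8$. The same argument backward in time gives $F(T_1)\ge-\sigma^8$. Therefore
\begin{equation}\label{energy}
\int_{T_1}^{T_2}G(t)\,\d t\le C\sigma^8 .
\end{equation}
Now $U\ge\eta_3^4$ and $\eta_3=\alpha A(\mathcal R-\mathcal R^\star)$. The event $\{\varrho\le T_2\}$ contributes $O(e^{-c/\sigma})$, so the upper bound follows. Since $T_1$ and $T_2$ were arbitrary, these estimates also hold on a slightly larger interval.

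\emph{Step 2.} Consider any policy. The transmission rate is within $O(\sigma)$ in $L^2$ of the noiseless rate driven by the same $\xi$. The latter stays in a fixed compact subset of $(0,\gamma)$ on $[0,T_2]$. Hence $\E[A^2\varsigma^2]\ge c$. Since $u$ is bounded, \eqref{eta3} gives
\begin{equation}\label{incr}
\E\big|\eta_3(\X_{t+s})-\eta_3(\X_t)\big|^2\ge c\sigma^2s-Cs^2 .
\end{equation}
Take for $s$ a small multiple of $\sigma^2$ and integrate in $t$. We get $\E\int_{T_1}^{T_2}\eta_3^2\,\d t\ge c\sigma^4$, and the lower bound follows from H\"older's inequality.

\emph{Proof of (iii) -- Step 1.} Let $s=L\sigma^2$. If $\varrho>T_\delta$ and $\xi$ is constant on $[t,t+s]$, then $u$ has one sign there and $|u|\ge c$. By \eqref{eta3},
$$\Big|\eta_3(\X_{t+s})-\eta_3(\X_t)-\sigma\int_t^{t+s}A\varsigma\,\d W\Big|\ge cs .$$
Markov's inequality with fourth moments and (ii) give
$$\pi_\sigma(L)\le C(\sigma^8+\sigma^4s^2)/s^4+Ce^{-c/\sigma}\le C/L^2 .$$

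\emph{Step 2.} Suppose that the lower bound on $\pi_\sigma$ fails. Then $\pi_\sigma(L)\to0$ along a sequence on which $\sigma\to0$ and $L\to0$. By \eqref{energy}, Fubini's theorem and Markov's inequality, we can choose $t_*\in[T_1,T_2-2\sigma^2]$ such that
$$G(t_*)\le C\sigma^8,\qquad \int_{t_*}^{t_*+2\sigma^2}G\,\d t\le C\sigma^{10},$$
and such that the average over $[t_*,t_*+2\sigma^2]$ of the integrand of $\pi_\sigma(L)$ tends to zero.

For a large constant $C'$, the event $\{\varrho>t_*,\ r_{t_*}\le C'\sigma^2\}$ has probability at least $1/2$. For the rest of this step we condition on it. Define
$$f_j(s):=\sigma^{2(j-4)}\,\zeta_j\big((t_*+\sigma^2s)\wedge\varrho\big),\qquad s\in[0,2],\quad j=0,\dots,3 .$$
The choice of $t_*$ and Lemma \ref{lem:lyap} give the following facts, with norms taken on $\Omega\times[0,2]$. Stopping at $\varrho$ contributes only $O(\sigma^{-8}e^{-c/\sigma})$.
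\begin{itemize}
\item[(a)] All the $f_j$ are bounded in $L^1$. The process $f_3$ is bounded in $L^4$ and has a bounded drift.
\item[(b)] For $j\le2$, the drift of $f_j$ is $f_{j+1}+\eps_j$, where $\eps_j\to0$ in $L^1$. Indeed, before $\varrho$ we have $\eps_j=\sigma^{2(j-3)}R_j$ and $|R_j|\le C(r^{4-j}+U)$.
\item[(c)] $\E|f_0(\theta)|^{5/4}\le C$ for all stopping times $\theta\le2$. This follows from It\^o's formula for $\Xi$.
\end{itemize}

For $s\le3/2$, let $\theta$ be the minimum of $s+L$ and the first zero of $f_0$ in $[s,2]$. Optional stopping, (c) and H\"older's inequality give
$$\E|f_0(s)|\le C\,\P\big(f_0\ne0\text{ on }[s,s+L]\big)^{1/5}+\E\int_s^{s+L}|f_1+\eps_0|\,\d s' .$$
Before $\varrho$, the policy is constant on any interval where $f_0$ has no zero. Integrating in $s$, we see that $f_0\to0$ in $L^1(\Omega\times[0,3/2])$.

For fixed $k\in(0,1/6)$ and $j\le2$, (b) yields
$$k f_{j+1}(s)=\E_s\Big[f_j(s+k)-f_j(s)-\int_s^{s+k}\big(\eps_j(s')+f_{j+1}(s')-f_{j+1}(s)\big)\,\d s'\Big],$$
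where $\E_s$ is the conditional expectation at the rescaled time $s$. The drift of $f_{j+1}$ is bounded in $L^1$. Hence
$$\|f_{j+1}\|_1\le2\|f_j\|_1/k+\|\eps_j\|_1+Ck,$$
where the norm on the left is taken over an interval shorter by $k$. Let $\sigma\to0$ and then $k\to0$. We find successively that $f_1,f_2,f_3$ tend to zero in $L^1(\Omega\times[0,1])$. By (a), $f_3\to0$ in $L^2$. But $f_3$ has a bounded drift and, before $\varrho$, the diffusion coefficient $A\varsigma\ge c$. As in \eqref{incr}, its $L^2$ norm is bounded below. This contradiction proves that $\pi_\sigma(c)\ge c$.

\emph{Step 3.} If $t$ lies in a spell longer than $2L\sigma^2$, then $\xi$ is constant on $[t,t+L\sigma^2]$ or on $[t-L\sigma^2,t]$. By Step 1, such times have expected measure at most $C/L^2$. Fix $L$ large. By Step 2, spells with length in $[c\sigma^2,2L\sigma^2]$ cover a part of $[T_1,T_2]$ with expected measure at least $c/2$. This gives the lower bound on their number. The upper bound holds because spells do not overlap.
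\end{proof}

\begin{remark}
Integrating the equation for $\beta$ and using Proposition \ref{prop:close}, we get $\int_s^t\xi\,\d t'\to\int_s^t\xi^0\,\d t'$ in probability as $\sigma\to0$, for $s<t\le T_\delta$. So the partial lockdown survives in time averages, although it is never implemented. Averages of an optimal policy can thus hide its pathwise structure.
\end{remark}

\section{Conclusions}\label{sec:concl}

With proportional lockdown costs and a small health-care capacity, a gradual response of the transmission rate is enough to make repeated lockdowns optimal. Neither fatigue nor fixed costs are needed. Without noise, infinitely many lockdowns steer the epidemic onto the target \eqref{target}. With small noise, the planner follows the same target by alternating between full closure and full opening on the time scale $\sigma^2$. The three-period pattern is therefore not a general property of the model of \cite{FF}.

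Our results have limits. They do not cover the purely quadratic lockdown cost used in the simulations of \cite{FF}, and so they do not contradict those simulations. The smallness conditions on $\by$ and $\sigma$ are not quantified, and we do not describe the transition from $T_\delta$ to the final reopening. The function $\mathcal R^\star$ is a level that the planner tracks, not a switching threshold. The trigger conjectured in \cite[Remark 2.3]{FF} for instantaneous interventions is not settled here.

\appendix
\section{Technical results}\label{app}

\begin{lemma}\label{lem:sens}
\leavevmode
\begin{itemize}
\item[(i)] For each $\eps>0$, the linearization of \eqref{Nl} in $(N,\ell)$ has a propagator bounded by $C_\eps e^{\eps(t-s)}$. The bound is uniform over initial data and over paths $\beta$ with values in $[0,\gamma]$.
\item[(ii)] Fix $\by$. In the coordinates $(N,\ell,z)$, $V_\sigma$ is Lipschitz uniformly in $\sigma\ge0$, and semiconcave uniformly in small $\sigma$. Moreover, $|V_\sigma-V_0|\le C\sigma$.
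\end{itemize}
\end{lemma}

\begin{proof}
The linearized system is $\dot n=-\alpha(I/N)(n+S\Delta)$, $\dot\Delta=\beta n$. For $k>0$, the norm $|n|+k|\Delta|$ grows at rate at most $k\gamma+\alpha I/k$. Since $\alpha\int I\,\d t\le1$, the choice $k=\eps/\gamma$ proves (i).

Regard $\int_0^\infty e^{-\lambda t}h(I_t)\,\d t$ as a function of $(N_0,\ell_0)$ and of the path $\beta$. The right-hand sides of the differential equations in \eqref{Nl}, and $h(I)$, have bounded first and second derivatives. By (i) and variation of constants, the derivative of order $i\in\{1,2\}$ of this function in a direction $(d_0,d(\cdot))$ is bounded by
$$C\Big(|d_0|^i+\int_0^\infty e^{-\lambda t/2}|d(t)|^i\,\d t\Big).$$

Under a fixed policy, $\beta^z-\beta^{z'}$ solves a linear equation, and $\E|\beta_t^z-\beta_t^{z'}|=e^{-\vartheta t}|z-z'|$. This gives the Lipschitz bound. Removing the noise changes $\beta_t$ by $\sigma\int_0^te^{-\vartheta(t-s)}\varsigma(\beta_s)\,\d W_s$, which gives $|V_\sigma-V_0|\le C\sigma$. For small $\sigma$ the mean reversion dominates the It\^o terms, and so
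$$\E|\beta_t^{z\pm k}-\beta_t^z|^4\le k^4,\qquad \E|\beta_t^{z+k}+\beta_t^{z-k}-2\beta_t^z|^2\le Ck^4\qquad(t\ge0).$$
The costs of all policies are then uniformly semiconcave in the initial state, and so is their infimum.
\end{proof}

For $\zeta=(\zeta_0,\dots,\zeta_3)\in\R^4$ and $\sigma\ge0$, write
$$r:=\max\big\{|\zeta_0|^{1/4},|\zeta_1|^{1/3},|\zeta_2|^{1/2},|\zeta_3|,\sigma^2\big\}.$$

\begin{lemma}\label{lem:lyap}
Let $c_0,C_0>0$. Consider an It\^o process with
$$\d\zeta_j=(\zeta_{j+1}+R_j)\,\d t+Z_j\,\d W\quad(j=0,1,2),\qquad \d\zeta_3=u\,\d t+Z_3\,\d W,$$
where all the $Z_j$ vanish if $\sigma=0$. Assume that
\begin{gather*}
|u|\le C_0,\qquad u\zeta_0\le-c_0|\zeta_0|,\qquad |R_j|\le C_0\big(r^{4-j}+\sigma|Z_0|\big),\\
|Z_2|\le C_0\sigma r^4,\qquad |Z_3|\le C_0\sigma .
\end{gather*}
There are constants $r_*,c,C>0$, depending only on $c_0$ and $C_0$, and $C^1$ functions $\Xi(\zeta_0,\zeta_1)$ and $\Phi(\zeta)$, smooth if $\sigma>0$, such that
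$$|\zeta_0|^{5/4}\le\Xi\le Cr^5,\qquad|\Phi|\le Cr^5 .$$
Set $U:=r^4+\sum_{i,j\le1}\partial_{ij}\Xi\,Z_iZ_j$, the sum being omitted if $\sigma=0$. At times when $r\le r_*$,
$$r^4\le U,\qquad \sigma|Z_0|\le CU,\qquad \operatorname{drift}(\Xi)\le CU,\qquad \operatorname{drift}(\Phi)\ge cU-C\sigma^8 .$$
\end{lemma}

\begin{proof}
Put $d:=\sigma^2$, and give $(\zeta_0,\zeta_1,\zeta_2,\zeta_3,d)$ the weights $(4,3,2,1,1)$. With $\nu:=(\zeta_0^6+\zeta_1^8+d^{24})^{1/24}$, define
\begin{align*}
\Xi&:=M_0\big[(\zeta_0^2+d^8)^{5/8}+(\zeta_1^2+d^6)^{5/6}\big]+\zeta_0\zeta_1\nu^{-2},\\
\Phi&:=\zeta_1\zeta_2-\zeta_0\zeta_3+\eps\big(\Xi+\zeta_2\zeta_3^3\big).
\end{align*}
Both functions are homogeneous of weight $5$. Their derivatives in $\zeta_j$ are jointly continuous in $(\zeta,d)$ and bounded by $Cr^{j+1}$.

The square bracket is at least $c\nu^5$. For $d>0$ its Hessian is at least $c\operatorname{diag}(\nu^{-3},\nu^{-1})$. By homogeneity, the term $\zeta_0\zeta_1\nu^{-2}$ and its Hessian are bounded by constant multiples of the same quantities. We fix $M_0$ so large that $\Xi\ge|\zeta_0|^{5/4}$ and
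\begin{equation}\label{hess}
U-r^4\ge c\big(r^{-3}Z_0^2+r^{-1}Z_1^2\big)\qquad(d>0).
\end{equation}
Since $\sigma|Z_0|\le r^{-3}Z_0^2+\sigma^2r^3$, the first three asserted inequalities follow for $r\le1$.

The part of the drift of $\Phi$ that contains no $R_j$ and no $Z_j$ is
$$\zeta_2^2-u\zeta_0+\eps B,\qquad B:=\zeta_1\partial_0\Xi+\zeta_2\partial_1\Xi+\zeta_3^4+3u\zeta_2\zeta_3^2 .$$
Consider the compact set of $(\zeta,d,u)$ with $r=1$, $d\geq 0$ and $|u|\le C_0$. Where $\zeta_2^2+c_0|\zeta_0|+d^4$ vanishes on this set, $B=|\zeta_1|^{4/3}+\zeta_3^4>0$. We can therefore fix $\eps>0$ so that $\zeta_2^2+c_0|\zeta_0|+d^4+\eps B\ge c$ on the whole set. By homogeneity, this part of the drift is at least $cr^4-\sigma^8$.

For $r\le1$, the terms containing the $R_j$ are bounded by $C(r^5+\sigma|Z_0|)$. The It\^o terms are
$$\tfrac\eps2(U-r^4)+Z_1Z_2-Z_0Z_3+3\eps\big(\zeta_3^2Z_2Z_3+\zeta_2\zeta_3Z_3^2\big).$$
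Apart from the first, they are bounded by $C(\sigma r^4|Z_1|+\sigma|Z_0|+\sigma^2r^3)$. Young's inequality and \eqref{hess} now give
$$\operatorname{drift}(\Phi)\ge cr^4+\tfrac\eps4(U-r^4)-Cr^5-C\sigma^2r^3-\sigma^8 .$$
Finally, $C\sigma^2r^3\le\frac c4r^4+C'\sigma^8$, and $Cr^5\le\frac c4r^4$ when $r\le r_*$ with $r_*$ small.
\end{proof}

Let $\mathcal S$ be the space of locally bounded functions $w$ on $\mathcal O$ such that $w_z$, $w_{zz}$ and $\mathcal Dw$ belong to $L^p_{\rm loc}$ for every $p<\infty$. It is stable under multiplication by smooth functions.

\begin{lemma}\label{lem:reg}
Let $\sigma>0$ and $V=V_\sigma$.
\begin{itemize}
\item[(i)] $V,V_x,V_y,V_z$ are continuous and belong to $\mathcal S$, and \eqref{HJB} holds.
\item[(ii)] If $w\in\mathcal S$, then $w_z=w_{zz}=\mathcal Dw=0$ almost everywhere on $\{w=0\}$.
\item[(iii)] Under any policy, let $\theta$ be the exit time of $\X$ from a compact subset of $\mathcal O$. For $T<\infty$ and large $p$, one has $\E\int_0^{T\wedge\theta}|f(\X_t)|\,\d t\le C\|f\|_{L^p}$ for all Borel $f$. It\^o's formula holds for functions in $\mathcal S$.
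\end{itemize}
The constants here may depend on $\sigma$.
\end{lemma}

\begin{proof}
Let $\mathcal L:=\mathcal D+\frac12\sigma^2\varsigma^2\partial_{zz}$. In the coordinates \eqref{Nl}, $[\partial_z,\mathcal D]=N\partial_\ell$, and the $N$-component of $[N\partial_\ell,\mathcal D]$ is $-\alpha SI\neq0$. So the parabolic H\"ormander condition holds, as already noted in \cite{FF}. We use three known facts.
\begin{itemize}
\item For continuous $w$ and $f$, the inequality $\mathcal Lw\ge f$ holds in the viscosity sense if and only if it holds in distributions \cite{Ishii}.
\item If $w,\mathcal Lw\in L^p_{\rm loc}$ with $1<p<\infty$, then $w_z,w_{zz},\mathcal Dw\in L^p_{\rm loc}$, and $w$ is continuous when $p$ is large \cite{RS}.
\item The $\mathcal L$-diffusion killed outside a compact set has a density bounded by $Ct^{-k}$ for $t\le T$, with some $k<\infty$ \cite{KuSt}.
\end{itemize}

(i) By Lemma \ref{lem:sens} and dynamic programming \cite[Chapter 4]{Pham}, $V$ is a locally Lipschitz viscosity solution of
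$$\mathcal LV=\lambda V-h(y)-\vartheta(\hb-z)V_z+K^{-1}(V_z-K)^+ .$$
Hence $\mathcal LV$ is locally bounded in distributions, and so is $V_{zz}$. By interpolation, $V_z$ is continuous. The right-hand side is therefore continuous, and the equation holds in distributions and almost everywhere. This is \eqref{HJB}.

A difference quotient $w$ of $V$ in any coordinate direction satisfies, locally and uniformly in the increment,
$$|w|\le C,\qquad|\mathcal Lw|\le C(1+|w_z|).$$
Multiply $\mathcal Lw$ by $w$ times a squared cutoff and integrate by parts. This bounds $w_z$ in $L^2_{\rm loc}$. So each first derivative $w$ of $V$ satisfies the same inequalities, with $w_z\in L^2_{\rm loc}$. If $w_z\in L^p_{\rm loc}$, the second fact gives $w_{zz},\mathcal Dw\in L^p_{\rm loc}$. As $w$ is locally bounded, the Gagliardo--Nirenberg inequality in $z$ then gives $w_z\in L^{2p}_{\rm loc}$. Iteration proves (i).

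(ii) The derivative of an absolutely continuous function of one variable vanishes almost everywhere on its zero set. Apply this along the integral curves of the nonvanishing fields $\partial_z$ and $\mathcal D$.

(iii) The $L^{p/(p-1)}$ norm of the killed density is at most $Ct^{-k/p}$, which is integrable in time for $p>k$. This proves the estimate for the $\mathcal L$-diffusion. Before $\theta$ the ratio $b/(\sigma\varsigma)$ is bounded. Girsanov's theorem and the Cauchy--Schwarz inequality extend the estimate to every policy, with $2p$ in place of $p$. Finally, the mollifications of $w\in\mathcal S$ converge locally uniformly. By Friedrichs' lemma, their images under $\partial_z$, $\partial_{zz}$ and $\mathcal D$ converge in every $L^p_{\rm loc}$. It\^o's formula therefore passes to the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAL} \textsc{Alvarez, F., Argente, D., Lippi, F.} (2021). A Simple Planning Problem for COVID-19 Lock-down, Testing, and Tracing. \emph{Am.\ Econ.\ Rev.: Insights} \textbf{3}.

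\bibitem{Bernis} \textsc{Bernis, F.} (1982). Compactness of the Support in Convex and Nonconvex Fourth Order Elasticity Problems. \emph{Nonlinear Anal.} \textbf{6}.

\bibitem{BP} \textsc{Bisiacco, M., Pillonetto, G.} (2021). COVID-19 Epidemic Control Using Short-Term Lockdowns for Collective Gain. arXiv:2109.00995.

\bibitem{BL} \textsc{Britton, T., Leskel\"a, L.} (2022). Optimal Intervention Strategies for Minimizing Total Incidence during an Epidemic. arXiv:2202.07780.

\bibitem{CGPT} \textsc{Caponigro, M., Ghezzi, R., Piccoli, B., Tr\'elat, E.} (2018). Regularization of Chattering Phenomena via Bounded Variation Controls. \emph{IEEE Trans.\ Automat.\ Control} \textbf{63}.

\bibitem{CS} \textsc{Cass, D., Shell, K.} (1976). The Structure and Stability of Competitive Dynamical Systems. \emph{J.\ Econ.\ Theory} \textbf{12}.

\bibitem{Caulkins} \textsc{Caulkins, J.P., Grass, D., Feichtinger, G., Hartl, R.F., Kort, P.M., Prskawetz, A., Seidl, A., Wrzaczek, S.} (2021). The Optimal Lockdown Intensity for COVID-19. \emph{J.\ Math.\ Econ.} \textbf{93}.

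\bibitem{FF} \textsc{Federico, S., Ferrari, G.} (2021). Taming the Spread of an Epidemic by Lockdown Policies. \emph{J.\ Math.\ Econ.} \textbf{93}. arXiv:2007.10870.

\bibitem{FFR} \textsc{Federico, S., Ferrari, G., Rosestolato, M.} (2025). Partial Regularity of Semiconvex Viscosity Supersolutions to Fully Nonlinear Elliptic HJB Equations and Applications to Stochastic Control. arXiv:2501.15285.

\bibitem{Fleming} \textsc{Fleming, W.H.} (1971). Stochastic Control for Small Noise Intensities. \emph{SIAM J.\ Control} \textbf{9}.

\bibitem{Fuller} \textsc{Fuller, A.T.} (1961). Relay Control Systems Optimized for Various Performance Criteria. In: \emph{Proceedings of the First IFAC Congress (Moscow, 1960)}. Butterworths.

\bibitem{Goh} \textsc{Goh, B.S.} (1966). Necessary Conditions for Singular Extremals Involving Multiple Control Variables. \emph{SIAM J.\ Control} \textbf{4}.

\bibitem{Ishii} \textsc{Ishii, H.} (1995). On the Equivalence of Two Notions of Weak Solutions, Viscosity Solutions and Distribution Solutions. \emph{Funkcial.\ Ekvac.} \textbf{38}.

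\bibitem{KKM} \textsc{Kelley, H.J., Kopp, R.E., Moyer, H.G.} (1967). Singular Extremals. In: Leitmann, G.\ (ed.), \emph{Topics in Optimization}. Academic Press.

\bibitem{Ketcheson} \textsc{Ketcheson, D.I.} (2020). Optimal Control of an SIR Epidemic through Finite-Time Non-Pharmaceutical Intervention. arXiv:2004.08848.

\bibitem{KS} \textsc{Kruse, T., Strack, P.} (2020). Optimal Control of an Epidemic through Social Distancing. SSRN 3581295.

\bibitem{Kupka} \textsc{Kupka, I.} (1990). The Ubiquity of Fuller's Phenomenon. In: Sussmann, H.J.\ (ed.), \emph{Nonlinear Controllability and Optimal Control}. Dekker.

\bibitem{KuSt} \textsc{Kusuoka, S., Stroock, D.} (1985). Applications of the Malliavin Calculus, Part II. \emph{J.\ Fac.\ Sci.\ Univ.\ Tokyo} \textbf{32}.

\bibitem{LS} \textsc{Ledzewicz, U., Sch\"attler, H.} (2009). Singular Controls and Chattering Arcs in Optimal Control Problems Arising in Biomedicine. \emph{Control Cybernet.} \textbf{38}.

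\bibitem{MSW} \textsc{Miclo, L., Spiro, D., Weibull, J.} (2020). Optimal Epidemic Suppression under an ICU Constraint. arXiv:2005.01327.

\bibitem{Pham} \textsc{Pham, H.} (2009). \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}. Springer.

\bibitem{RS} \textsc{Rothschild, L.P., Stein, E.M.} (1976). Hypoelliptic Differential Operators and Nilpotent Groups. \emph{Acta Math.} \textbf{137}.

\bibitem{ZB} \textsc{Zelikin, M.I., Borisov, V.F.} (1994). \emph{Theory of Chattering Control}. Birkh\"auser.

\end{thebibliography}
\end{document}
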